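# A full-Newton step interior-point algorithm with a polylogarithmic iteration bound for general Fisher market equilibrium problems with Gaussian constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a feasible interior-point algorithm with corrected full-Newton steps for the weighted linear complementarity problem of the general Fisher market equilibrium, with $n$ variables and $m$ constraints. Up to a constant factor, its iteration bound is never worse than that of Fu, Chi, Guo and Wen, and it allows zero weights. Our main result concerns random instances. Suppose that one row of the constraint matrix is positive and the others are Gaussian, that $m/n$ stays away from $0$ and $1$, and that the positive row and the starting point have entries bounded above and below by positive constants. Then, for any normalized weight vector fixed in advance and $\exp(-n)\le\varepsilon\le 1/2$, accuracy $\varepsilon$ is reached in $O(\sqrt{\log n}\,\log(n/\varepsilon))$ iterations, in expectation and with high probability. Each iteration uses one factorization and $O(\log^2n)$ back-solves. The same bound holds for the corresponding random linear programs.

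2020 *Mathematics Subject Classification.* 90C33, 90C51, 60D05.

*Key words and phrases.* General Fisher market equilibrium problem, weighted linear complementarity problem, full-Newton step, probabilistic analysis.

## 1. Introduction

Potra [15] introduced the weighted linear complementarity problem (wLCP) as a common framework for equilibrium computations. A basic example is the Fisher market, whose equilibria solve the convex program of Eisenberg and Gale [7]. That program has the form

$$\max\ \sum_{i=1}^n w_i\log x_i-c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has full row rank and $w\ge0$. The optimality conditions are the wLCP

$$Ax=b,\qquad A^Ty+s=c,\qquad xs=w,\qquad x,s\ge0. \tag{1.2}$$

For $c=0$ and arbitrary $A$, this is the *general Fisher market equilibrium problem* of Fu, Chi, Guo and Wen [8], up to the sign of $y$. For $w=0$ it is linear programming.

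Let $(x^0,y^0,s^0)$ be strictly feasible with $x^0s^0\ge w$, and put $\beta=\|x^0s^0-w\|$ and $\gamma=\min w$. The main theorem of [8], Theorem 3.9, states that a full-Newton step method reaches $\|xs-w\|\le\varepsilon$ within

$$\frac{116\beta+39\gamma}{6\gamma}\,\log\frac{\frac12\max(x^0s^0)+\beta}{\varepsilon}+1 \tag{1.3}$$

iterations. Better bounds are known. Potra [15] has $\min(x^0s^0)$ in place of $\gamma$. Ye [21] and Anstreicher [2] obtain bounds with leading factor $\sqrt n$, which [2] improves in certain cases by a volumetric barrier. For linear programming, Lee and Sidford [12] obtain $\sqrt m$ up to logarithms. The recent method of Jiang, Li, Sidford and Zhang [10], which applies to linear markets, makes iterations cheaper but keeps a square-root count. When $m$ is proportional to $n$, each of these leading factors is at least of order $\sqrt n$, unless the start is already close to the solution.

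Random models have not removed this factor. For Todd's random linear programs [19], Ye [20] proved a bound $O(\sqrt n\log n)$ with high probability. Anstreicher, Ji, Potra and Ye [3] proved an expected bound $O(n\log n)$ for an infeasible method. Dedieu, Malajovich and Shub [6] bounded the average total curvature of the central path, which does not by itself bound iterations. Mizuno, Todd and Ye [14] anticipated leading factors $n^{1/4}$ and $\log n$ by treating the scaled constraint space as uniformly random at every iteration. As they point out, this is not rigorous, because the scaling depends on the matrix.

We prove a polylogarithmic bound when the matrix is drawn only once. Fix $\rho\ge2$ and deterministic data with

$$n/\rho\le m\le n-n/\rho,\qquad x^0,s^0\in[1/\rho,\rho]^n,\qquad w\ge0. \tag{1.4}$$

Put $b=Ax^0$, where $A$ follows one of two models.

* **Model (F), the general Fisher problem.** Here $c=0$, the first row of $A$ is $(s^0)^T$, and the other entries are independent standard Gaussians. We take $y^0=(-1,0,\dots,0)^T$ and assume $\sum_iw_i=(x^0)^Ts^0$. This is only a normalization, since the problem is homogeneous in $(y,s,w)$.
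* **Model (L), with a linear term.** Here $c=s^0$, $y^0=0$, all entries of $A$ are independent standard Gaussians, and $\sum_i w_i\le\rho^2n$.

The weights may vanish or differ by arbitrary factors. Let $0<\varepsilon\le1/2$ and $\Lambda=\log(n/\varepsilon)$. Theorem 3.12 shows that in both models, with probability at least $1-\exp(-\lambda^2)$, our algorithm stops within

$$C(\rho)\big(\sqrt{\log(n\Lambda)}+\lambda\big)\Lambda$$

iterations. To our knowledge, no polylogarithmic bound was known in these models, even for $w=0$. The improvement is probabilistic. For an arbitrary matrix, including the structured matrix of a linear Fisher market, we prove only a bound of the same kind as Potra's (Theorem 3.4).

Several tools come from earlier work. We follow the path of [15, 8] and measure proximity in square-root coordinates, as in target-following methods [9]. Repeated second-order correction goes back to [13, 5]. Our truncation of the correction is in the spirit of the quadratic extension in [11]. Bounding iterations by an integral along the path goes back to [17].

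On the probabilistic side, we use the coarea formula on Grassmannians, as in [1, 4], and net arguments of the kind used for no-gaps delocalization [16]. The central step, Lemma 3.8, replaces a random subspace by one random direction. It resembles the Gaussian comparison method of [18], but it compares densities, and so it can control single coordinates.

## 2. Preliminaries

Let $W$ be the row space of $A$, and let

$$\mathcal F^0=\{(x,y,s):Ax=b,\ A^Ty+s=c,\ x>0,\ s>0\}.$$

Any two points of $\mathcal F^0$ satisfy $(x-\bar x)^T(s-\bar s)=0$. Therefore

$$x^T\bar s+\bar x^Ts=x^Ts+\bar x^T\bar s,\qquad \|\sqrt{x\bar s}-\sqrt{\bar xs}\|=\|\sqrt{xs}-\sqrt{\bar x\bar s}\|. \tag{2.1}$$

Given $(x^0,y^0,s^0)\in\mathcal F^0$, define

$$w^0=x^0s^0,\qquad\gamma_0=\min w^0,\qquad R=\frac{\|\sqrt w-\sqrt{w^0}\|}{\sqrt{\gamma_0}}\le\frac{\beta}{\gamma_0}.$$

We parametrize the targets by $u\in\mathbb R$:

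$$t=\frac1{1+\exp u},\qquad v=tw^0+(1-t)w,\qquad f=\frac{dv}{du}=t(v-w^0),\qquad\alpha=\|\sqrt v-\sqrt{w^0}\|.$$

There is exactly one point $(x(u),y(u),s(u))\in\mathcal F^0$ with $x(u)s(u)=v(u)$. Its primal part minimizes the strictly convex coercive function $(s^0)^Tx-\sum_iv_i\log x_i$ subject to $Ax=b$. This path is smooth, and its tangent satisfies

$$s\dot x+x\dot s=f,\qquad\dot x\perp W,\qquad\dot s\in W. \tag{2.2}$$

The *speed* of the path and the *proximity* of an iterate are

$$\chi(u)=\max\Big\{\Big\|\frac{\dot x(u)}{x(u)}\Big\|_\infty,\Big\|\frac{\dot s(u)}{s(u)}\Big\|_\infty\Big\},\qquad\delta(x,s;u)=\frac{\|\sqrt{xs}-\sqrt{v(u)}\|}{\sqrt{t(u)\gamma_0}}.$$

Let $[\,\cdot\,]$ denote componentwise truncation to $[-\frac14,\frac14]$. Given a target $v^+$ and a previous direction $(\Delta x',\Delta s')$, the corrected Newton system is

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=v^+-xs-xs\Big[\frac{\Delta x'}{x}\Big]\Big[\frac{\Delta s'}{s}\Big]. \tag{2.3}$$

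For $\Delta x'=\Delta s'=0$ this is the classical Newton system. Its matrix depends neither on the target nor on the previous direction.

Section 3 states the algorithm, proves feasibility and convergence for every instance, and then treats the random models. Section 4 gives examples, and Section 5 concludes.

**Conventions.** Products, quotients, roots, absolute values and inequalities of vectors are componentwise. The all-ones vector is $e$, and $\|\cdot\|$ is the Euclidean norm. We write $\Pi_U$ for the orthogonal projector onto $U$, and $K|_U$ for the compression of a symmetric operator $K$ to $U$. The rotation-invariant probability measure on a sphere or a Grassmannian is denoted by $\operatorname{unif}$. The constants $C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\rho$.

## 3. Analysis of the algorithm

Put

$$M=\lceil40(1+R)\rceil,\qquad\nu=\lceil\log_2(3000(1+R))\rceil,\qquad u_0=-2\log(100(1+R)).$$

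At an iterate $(x,y,s)$ with parameter $u$, *trial* $j\in\{1,\dots,M\}$ solves (2.3) $\nu$ times in succession with $v^+=v(u+j/M)$, starting from the zero direction. The trial *succeeds* if its last direction satisfies

$$x+\Delta x>0,\qquad s+\Delta s>0,\qquad\delta(x+\Delta x,s+\Delta s;u+j/M)\le\tfrac1{100}.$$

> **Algorithm 1: Corrected full-Newton step method**
>
> **Input:** $(x^0,y^0,s^0)\in\mathcal F^0$ and $\varepsilon>0$.
>
> Set $(x,y,s):=(x^0,y^0,s^0)$ and $u:=u_0$.
>
> **while** $\|xs-w\|>\varepsilon$ **do**
>
> 1. Factorize $A\operatorname{diag}(x/s)A^T$.
> 2. If trial $M$ succeeds, set $j:=M$. Otherwise bisect between $1$ and $M$ to find $j$ such that trial $j$ succeeds and trial $j+1$ fails.
> 3. With the direction of trial $j$, set $(x,y,s):=(x,y,s)+(\Delta x,\Delta y,\Delta s)$ and $u:=u+j/M$.
>
> **end**

We show below that trial $1$ always succeeds. The bisection keeps a success at its lower end and a failure at its upper end, so it needs no monotonicity. One iteration uses one factorization and $O(\log^2(2+R))$ back-solves.

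**Lemma 3.1.** *For every $u$,*

$$v\ge tw^0,\qquad|f|\le v,\qquad f^2/v\le t^2v+tw^0,\qquad\|f/\sqrt v\|\le2\sqrt t\,\alpha,$$

*and moreover $\alpha\le R\sqrt{(1-t)\gamma_0}$ and $\chi\le2R\sqrt{1-t}$.*

*Proof.* The first inequality is clear, and the next two follow from it and from $f=t(v-w^0)$. The fourth follows from

$$|f|/\sqrt v=t\big(e+\sqrt{w^0/v}\big)\big|\sqrt v-\sqrt{w^0}\big|.$$

Next, $|\sqrt{v_i}-\sqrt{w_i^0}|\le\sqrt{1-t}\,|\sqrt{w_i}-\sqrt{w_i^0}|$. For $w_i\le w_i^0$ this follows from concavity of the square root. For $w_i>w_i^0$ it follows by moving $\sqrt{w_i^0}$ to the right and squaring. This bounds $\alpha$.

By (2.2), $f/\sqrt v$ is the sum of the orthogonal vectors $\sqrt v\,\dot x/x$ and $\sqrt v\,\dot s/s$. Hence $\chi\le\|f/\sqrt v\|/\sqrt{t\gamma_0}\le 2R\sqrt{1-t}$. $\square$

**Lemma 3.2.** *For two points of $\mathcal F^0$, with $\bar v=\bar x\bar s$,*

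$$\|\sqrt{\bar v}\,(\sqrt{x/\bar x}-e)\|\le2\|\sqrt{xs}-\sqrt{\bar v}\|.$$

*The same holds with $s/\bar s$ in place of $x/\bar x$.*

*Proof.* For $a,a'>0$ the number $\sqrt{aa'}$ lies between $a$ and $a'$, so $|a-1|\le|a-a'|+|aa'-1|$. Apply this to $a=\sqrt{x_i/\bar x_i}$ and $a'=\sqrt{s_i/\bar s_i}$, and use (2.1). $\square$

### 3.1. Feasibility analysis of full-Newton steps

**Lemma 3.3.** *Let $(x,y,s)\in\mathcal F^0$, $\delta(x,s;u)\le\frac1{100}$ and $u^+=u+j/M$. If $\int_u^{u^+}\chi\le\frac1{10}$, then trial $j$ succeeds.*

*Proof.* By Lemma 3.2 and $v\ge t\gamma_0e$, the entries of $\log(x/x(u))$ and $\log(s/s(u))$ have modulus at most $\frac1{20}$. Hence the entries of

$$\xi^*=x(u^+)/x-e,\qquad\zeta^*=s(u^+)/s-e$$

have modulus at most $\exp(0.15)-1<0.17$. Truncation does not change them, so $(x\xi^*,s\zeta^*)$ is a fixed point of (2.3).

Let $(x\xi^l,s\zeta^l)$ be the direction after $l$ solves, and put

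$$E_l^2=\|\sqrt{xs}\,(\xi^l-\xi^*)\|^2+\|\sqrt{xs}\,(\zeta^l-\zeta^*)\|^2.$$

The two vectors in this expression are orthogonal. Thus

$$E_{l+1}=\big\|\sqrt{xs}\,\big([\xi^l][\zeta^l]-[\xi^*][\zeta^*]\big)\big\|\le\tfrac{\sqrt2}4E_l\le\tfrac12E_l.$$

Likewise $E_0\le\|(v^+-xs)/\sqrt{xs}\|+E_0/4$. Since $\sqrt{v^+}\le1.17\sqrt{xs}$, we obtain $E_0\le3\|\sqrt{v^+}-\sqrt{xs}\|$.

Write $t=t(u)$. Lemma 3.1 and $u^+-u\le1$ give $\|\sqrt{v^+}-\sqrt{v(u)}\|\le R\sqrt{t\gamma_0}$. Therefore

$$E_0\le3(1+R)\sqrt{t\gamma_0},\qquad E_\nu\le\sqrt{t\gamma_0}/1000.$$

As $\sqrt{xs}\ge0.99\sqrt{t\gamma_0}\,e$, the entries of $\xi^\nu$ and $\zeta^\nu$ lie in $[-\frac14,\frac14]$. So the full step is strictly feasible.

The function $\sqrt{(1+\xi)(1+\zeta)}$ is $1$-Lipschitz on $[-\frac14,\frac14]^2$. Hence the new point satisfies $\|\sqrt{x^+s^+}-\sqrt{v^+}\|\le E_\nu$. Since $t(u^+)\ge t/3$, its proximity is less than $\frac1{100}$. $\square$

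### 3.2. Convergence analysis

Let $N_\varepsilon$ be the number of iterations of Algorithm 1. Put

$$\beta_1=\beta+\max w^0,\qquad u_1=2\log(2+2\beta_1/\varepsilon).$$

**Theorem 3.4.** *For every $A$ of full row rank, every $w\ge0$ and every start in $\mathcal F^0$, Algorithm 1 is well defined and*

$$N_\varepsilon\le\int_{u_0}^{u_1+1}\big(1+20\chi(u)\big)\,du. \tag{3.1}$$

*In particular, $N_\varepsilon=O\big((1+R)\log(2+\beta_1/\varepsilon)\big)$, with an absolute constant.*

*Proof.* Lemma 3.1 gives $\delta(x^0,s^0;u_0)\le R\exp(u_0/2)\le\frac1{100}$. It also shows that the integral of $\chi$ over an interval of length $1/M$ is at most $\frac1{20}$. By Lemma 3.3, trial $1$ always succeeds. Every iterate therefore lies in $\mathcal F^0$ and has proximity at most $\frac1{100}$.

If an iteration takes $j=M$, then $u$ increases by $1$. Otherwise trial $j+1$ fails, and Lemma 3.3 gives $\int_u^{u+j/M}\chi>\frac1{10}-\frac1{20}$. In both cases the iteration contributes at least $1$ to the integral in (3.1).

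For $u\ge u_1$ we have $t\le\sqrt t\le\varepsilon/(2\beta_1)$. Since $\max v\le\beta_1$,

$$\|xs-w\|\le\|xs-v\|+t\beta\le\tfrac1{100}\sqrt{t\gamma_0}\cdot3\sqrt{\beta_1}+t\beta\le\varepsilon.$$

So every iteration starts before $u_1$, which proves (3.1). The last assertion follows from $\chi(u)\le2R\min\{1,\exp(u/2)\}$. $\square$

If $w^0\ge w>0$, then $R\le\beta/\gamma$. Thus Theorem 3.4 contains a bound of the order (1.3).

### 3.3. Complexity analysis

From now on we work in model (F) or (L). Fix $u$, and write $x=x(u)$, $s=s(u)$ and

$$p=x-x^0,\qquad q=s-s^0,\qquad n_1=n/\rho.$$

In Lemmas 3.5–3.10 we assume that $w\ne w^0$, so that $\alpha>0$, and that $n$ exceeds a threshold depending on $\rho$.

Let $V_0=(s^0)^\perp$ in (F) and $V_0=\mathbb R^n$ in (L). Then $U_0=W\cap V_0$ is a uniformly distributed subspace of $V_0$, and its orthogonal complement in $V_0$ is $\ker A$. Both have dimension at least $n_1-1$. We have $p\in\ker A$ and $\hat q:=\Pi_{V_0}q\in U_0$. Moreover,

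$$\|v\|_1+\|x\|_1+\|s\|_1\lesssim n,\qquad\alpha\lesssim\sqrt n,\qquad R\lesssim\sqrt n,\qquad\|q\|\lesssim\|\hat q\|. \tag{3.2}$$

The first three bounds follow from (2.1) and $e^Tw\le\rho^2n$. The last is trivial in (L). In (F), the relations $p\perp s^0$ and $e^Tv=e^Tw^0$ together with (2.1) give $q\perp x^0$. Hence $\|\hat q\|\ge\|q\|\cos\angle(x^0,s^0)\ge\rho^{-4}\|q\|$.

We first show that $p$ and $q$ are well spread. We then condition on $x$ and study the tangent.

**Lemma 3.5.** *There is $\eta=\eta(\rho)>0$ such that, with probability at least $1-2\exp(-n)$:*

1. *$\|p\|\asymp\|q\|\asymp\alpha$;*
2. *at most $n_1/8$ indices satisfy $|p_i|\le\eta\alpha/\sqrt n$;*
3. *for every $a\in\mathbb R$, at most $n_1/8$ indices satisfy $|q_i+as_i|\le\eta\alpha/\sqrt n$.*

We call $x$ *regular* if it has these three properties.

*Proof.* Let $U$ be a uniform $d$-dimensional subspace of an $N$-dimensional space, with $2\le d\le N-2$. Let $z,z'$ be orthonormal and $0<\theta\le1$. Then

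$$\mathbb P\{\operatorname{dist}(z,U)\le\theta\}\le2^N\theta^{N-d}, \tag{3.3}$$

$$\mathbb P\{\operatorname{dist}(z,U)\le\theta,\ \operatorname{dist}(z',U^\perp)\le\theta\}\le8^N\theta^{N-1}. \tag{3.4}$$

The first bound holds because the squared distance has the law $\operatorname{Beta}(\frac{N-d}2,\frac d2)$. For the second, fix $U$ instead, and obtain $(z,z')$ by Gram–Schmidt from independent uniform unit vectors $(g,g')$. The number $g^Tg'$ is independent of $(z,z')$, and $|g^Tg'|\le\theta$ has probability at least $\theta$. Together with the event in (3.4), this event implies $\operatorname{dist}(g,U)\le\theta$ and $\operatorname{dist}(g',U^\perp)\le2\theta$. Now apply (3.3) twice.

*Property 1.* Lemma 3.2 gives $\|\sqrt{x/x^0}-e\|\lesssim\alpha$, so $\|p\|_1\lesssim\alpha\sqrt n$ by Cauchy–Schwarz. Similarly $\|q\|_1\lesssim\alpha\sqrt n$. Since $\sqrt{v/w^0}$ lies between $x/x^0$ and $s/s^0$, we also have $\alpha\lesssim\|p\|+\|q\|$.

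Put $p^0=v/s^0-x^0$ and $q^0=v/x^0-s^0$. For $|I|\le n_1/5$, consider the deterministic space $Y_I=\mathbb R^I+\operatorname{span}(p^0,q^0)$, which has dimension at most $n_1/4$. Take a $\theta$-net of the unit sphere of each $\Pi_{V_0}Y_I$. By (3.3), the probability that some net point is within $2\theta$ of $U_0$ or of $\ker A$ is at most

$$2\cdot4^n(3/\theta)^{n_1/4}(2\theta)^{n_1-1}.$$

This is at most $\exp(-n)$ for a small $\theta=\theta(\rho)$. Let $\mathcal G$ be the complementary event. On $\mathcal G$, the sine of the smallest angle between $\Pi_{V_0}Y_I$ and either $U_0$ or $\ker A$ is at least $\theta$. By (3.2),

$$\|p\|\lesssim\operatorname{dist}(p,Y_I),\qquad\|q\|\lesssim\operatorname{dist}(q,Y_I)\qquad(|I|\le n_1/5). \tag{3.5}$$

Taking for $I$ the positions of the $\lfloor n_1/5\rfloor$ entries of largest modulus gives $\|p\|\lesssim\|p\|_1/\sqrt n\lesssim\alpha$. Likewise $\|q\|\lesssim\alpha$.

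Suppose that $\|p\|^2/n$ is below a small constant. For large $C$, the set $I=\{i:v_i>C\text{ or }|p_i|>1/(2\rho)\}$ then has at most $n_1/5$ elements. Outside $I$,

$$|q_i-q_i^0|=v_i|p_i|/(x_ix_i^0)\lesssim|p_i|,$$

so (3.5) gives $\|q\|\lesssim\|p\|$. If $\|p\|^2/n$ is not small, the same bound follows from $\|q\|\lesssim\sqrt n$. Symmetrically, $\|p\|\lesssim\|q\|$. Thus property 1 holds on $\mathcal G$.

*Properties 2 and 3.* In this part, constants do not depend on $\eta$. Put $\tau=\alpha/\sqrt n\lesssim1$. Let $\mathcal Z$ be the set of pairs $(p,q)$ that arise on $\mathcal G$ and violate property 2 or 3. We cover $\mathcal Z$ by sets of diameter $\lesssim\eta\alpha$.

Each $(p_i,q_i)$ lies on the fixed decreasing curve $(x_i^0+p_i)(s_i^0+q_i)=v_i$. On it, both coordinates are $1$-Lipschitz functions of $z_i=p_i-q_i$. It therefore suffices to cover the vectors $z$, which satisfy $\|z\|\lesssim\tau\sqrt n$.

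By Markov's inequality, the indices witnessing the violation include a set $I$ of size $\lceil n_1/16\rceil$ on which $x_i+s_i\lesssim1$ and $|z_i|\lesssim\tau$. There are at most $2^n$ choices of $I$. By a volume estimate, the coordinates outside $I$ lie in one of at most $C^n\eta^{-(n-|I|)}$ cubes of side $\eta\tau$.

If property 2 fails and $\eta$ is small, then $|p_i|\le\eta\tau$ and $s_i\lesssim1$ determine each $z_i$, $i\in I$, up to $C\eta\tau$.

If property 3 fails, then $|(1+a)s_i-s_i^0|\le\eta\tau$ on $I$. Hence $\log(s_i/s_i^0)$ is within $C\eta\tau$ of one common number $r$. Let $z_i(r)$ be the value of $z_i$ at the point of the curve where $s_i=s_i^0\exp r$. Since $dz_i/dr=-(x_i+s_i)$, we have $|z_i-z_i(r)|\lesssim\eta\tau$ on $I$. The curve $r\mapsto(z_i(r))_{i\in I}$ is monotone in each coordinate, so its part in $[-C\tau,C\tau]^I$ has length $\lesssim n\tau$. That part is covered by $Cn/\eta$ balls of radius $\eta\tau$.

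Altogether, $C^n\eta^{-(n-|I|+1)}$ sets suffice. Choose one member of $\mathcal Z$ in each set that meets $\mathcal Z$. By property 1, (3.2) and (3.4), the random pair is within $C\eta\alpha$ of a given member with probability at most $C^n\eta^{n-2}$. Hence

$$\mathbb P\{(p,q)\in\mathcal Z\}\le C^n\eta^{n_1/16-3},$$

which is at most $\exp(-n)$ for small $\eta$. $\square$

The next formula will be used twice. Let $o_j$ denote the area of the unit sphere in $\mathbb R^j$.

**Lemma 3.6.** *Let $U$ be a uniform $d$-dimensional subspace of an $N$-dimensional Euclidean space $V$, with $2\le d\le N-2$. Let $\mathsf p,\mathsf q$ be smooth maps into $V$ from an open subset of an $N$-dimensional affine Euclidean space. Suppose that for every $U$ the map*

$$\Phi_U(z)=\Pi_U\mathsf p(z)+\Pi_{U^\perp}\mathsf q(z)$$

*has exactly one zero $z(U)$, and that $\Phi_U'$ is invertible there. Then, on the set where $\mathsf p,\mathsf q\ne0$, the pair $(z(U),U)$ has the law*

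$$\frac{o_do_{N-d}}{o_No_{N-1}}\cdot\frac{|\det\Phi_U'(z)|}{\|\mathsf q\|^{N-d-1}\|\mathsf p\|^{d-1}}\ \operatorname{unif}_z(dU)\ \frac{dz}{\|\nabla(\mathsf p^T\mathsf q)\|}.$$

*Here $dz$ is surface measure on $\{\mathsf p^T\mathsf q=0\}$, and $\operatorname{unif}_z$ is the uniform law on $\{U:\mathsf q(z)\in U,\ \mathsf p(z)\perp U\}$.*

*Proof.* At a zero of $\Phi_U$ we have $(\Phi_U')^T(\mathsf p+\mathsf q)=\nabla(\mathsf p^T\mathsf q)$. This gradient is therefore nonzero, and the surface is smooth. By uniqueness, the fiber of $U\mapsto z(U)$ over $z$ is the support of $\operatorname{unif}_z$. It is an isometric copy of $\operatorname{Gr}(d-1,N-2)$.

A tangent vector of the Grassmannian at $U$ is a linear map $T:U\to U^\perp$, with the Frobenius norm. Implicit differentiation gives $\Phi_U'\dot z=T\mathsf q-T^T\mathsf p$. Choose orthonormal bases of $U$ and $U^\perp$ that begin with the directions of $\mathsf q$ and $\mathsf p$. They show that the map $T\mapsto T\mathsf q-T^T\mathsf p$ has range $(\mathsf p+\mathsf q)^\perp$. Its nonzero singular values are $\|\mathsf q\|$ with multiplicity $N-d-1$, $\|\mathsf p\|$ with multiplicity $d-1$, and $\|\mathsf p+\mathsf q\|$.

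The restriction of $\Phi_U'$ to the tangent space of the surface has Jacobian $|\det\Phi_U'|\,\|\mathsf p+\mathsf q\|/\|\nabla(\mathsf p^T\mathsf q)\|$. So $U\mapsto z(U)$ is a submersion with normal Jacobian

$$\|\mathsf q\|^{N-d-1}\|\mathsf p\|^{d-1}\,\|\nabla(\mathsf p^T\mathsf q)\|\,/\,|\det\Phi_U'|.$$

The smooth coarea formula [4, Chapter 17] expresses an integral over the Grassmannian as an iterated integral over the surface and the fibers, with the reciprocal normal Jacobian as weight. The constant follows from

$$\operatorname{vol}\operatorname{Gr}(d,N)=\frac{o_1\cdots o_N}{(o_1\cdots o_d)(o_1\cdots o_{N-d})}.\qquad\square$$

For regular $x$, let $W_1=\operatorname{span}(q,s)$ in (F) and $W_1=\operatorname{span}(q)$ in (L). Then $W_1\subset W$ and $p\perp W$. Put

$$V=(W_1\oplus\mathbb Rp)^\perp,\qquad U=W\cap V,\qquad N=\dim V,\qquad d=\dim U.$$

The spaces $W_1$ and $V$ are determined by $x$, and $W=W_1\oplus U$. Also $N\ge n-3$, $d\in\{m-1,m-2\}$ and $N-d=n-m-1$.

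**Lemma 3.7.** *For almost every regular $x$ and every Borel set $\mathcal U$ of $d$-dimensional subspaces of $V$,*

$$\mathbb P\{U\in\mathcal U\mid x\}\le n\sqrt{\operatorname{unif}(\mathcal U)}.$$

*Proof.* Apply Lemma 3.6 to $U_0\subset V_0$, with parameter $x\in x^0+V_0$, $x>0$, and with

$$\mathsf p=x-x^0,\qquad\mathsf q=\Pi_{V_0}(v/x-s^0).$$

The derivative is block triangular, and its absolute determinant is $\Delta=\det(\operatorname{diag}(s/x)|_{\ker A})$. So the conditional law of $U$ has density $\Delta/\mathbb E\Delta$, where expectations in this proof are taken under $\operatorname{unif}$. By Cauchy–Schwarz, it suffices to prove $(\mathbb E\Delta^2)^{1/2}\le n\,\mathbb E\Delta$.

By Cauchy–Binet, $\Delta$ is a positive combination of the squared maximal minors $\Delta_B$ of an orthonormal basis of $\ker A$, with coefficients depending only on $x$. By Minkowski's inequality, it suffices to treat each $\Delta_B$.

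Generate $\ker A$ by $p/\|p\|$ and the rows of a matrix $G$ consisting of $j=N-d$ independent standard Gaussian vectors in $V$. The squared $B$-minor of this basis equals $\Delta_B\det(GG^T)$, and the two factors are independent. Eliminating the deterministic row shows that this squared minor is distributed as a constant times the squared determinant of a $j\times j$ standard Gaussian matrix.

That squared determinant is a product of independent chi-square variables with $1,\dots,j$ degrees of freedom. The ratio of its second moment to its squared mean is $\prod_{i\le j}(1+2/i)\le n^2$. This ratio is always at least $1$ and is multiplicative over independent factors. Hence $\mathbb E\Delta_B^2\le n^2(\mathbb E\Delta_B)^2$. $\square$

We now compare the solution of a linear system on a uniform subspace with a uniform direction. Let $K$ be positive definite on $V$, and let $0\ne F\in V$. For every $U$ there is a unique pair in $V$ with

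$$X+KS=F,\qquad S\in U,\qquad X\perp U. \tag{3.6}$$

For uniform $U$, both vectors are almost surely nonzero. We say that $\kappa>0$ is *matched* if

$$1\le\frac{\kappa\|X\|}{\|S\|}\sqrt{\frac{N-d}{d}}<\exp(1/N).$$

Let $\mu_1,\dots,\mu_N$ be the eigenvalues of $\kappa K(\mathrm{Id}+\kappa K)^{-1}$. Let $\mathbf B$ be the random set that contains each $i$ independently with probability $\mu_i$. Put $\pi(\kappa)=\mathbb P\{|\mathbf B|\in\{d-1,d\}\}$.

**Lemma 3.8.** *For uniform $U$, every $\kappa>0$ and every Borel subset $\mathcal S$ of the unit sphere of $V$,*

$$\mathbb P\Big\{\kappa\text{ is matched and }\frac{S-\kappa X}{\|S-\kappa X\|}\in\mathcal S\Big\}\lesssim n^{3/2}\,\pi(\kappa)\operatorname{unif}(\mathcal S).$$

*Proof.* Work in an orthonormal eigenbasis of $K$. The solutions of $X+KS=F$ are parametrized by $z=S-\kappa X$:

$$S=S^\circ+(e-\mu)z,\qquad\kappa X=S^\circ-\mu z,\qquad S^\circ=\kappa(\mathrm{Id}+\kappa K)^{-1}F\ne0.$$

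Apply Lemma 3.6 with $\mathsf q=S$ and $\mathsf p=\kappa X$. The surface is the zero set of

$$\psi(z)=\|S^\circ\|^2+\sum_i(1-2\mu_i)S_i^\circ z_i-\sum_i\mu_i(1-\mu_i)z_i^2.$$

It is an ellipsoid around the origin, so each ray from the origin meets it once. On it,

$$-z^T\nabla\psi=\mathcal D:=\|S^\circ\|^2+\sum_i\mu_i(1-\mu_i)z_i^2.$$

In polar coordinates, the measure $dz/\|\nabla\psi\|$ therefore has density $o_N\|z\|^N/\mathcal D$ with respect to $\operatorname{unif}$.

Let $U_B$ denote the $B$-minor of an orthonormal basis of $U$. By Cauchy–Binet,

$$|\det\Phi_U'|=\frac{\kappa^d\det(K|_U)}{\det(\mathrm{Id}+\kappa K)}=\sum_{|B|=d}\mathbb P\{\mathbf B=B\}\,U_B^2.$$

Under $\operatorname{unif}_z$ we have $U=\mathbb RS\oplus U'$, where $U'$ is uniform of dimension $d-1$ in $\{S,X\}^\perp$. By invariance, each squared maximal minor of $U'$ has mean at most $\binom{N-2}{d-1}^{-1}$. Expanding $U_B$ along the column $S/\|S\|$ and using Cauchy–Schwarz gives

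$$\mathbb E\,U_B^2\le d\binom{N-2}{d-1}^{-1}\frac{\sum_{i\in B}S_i^2}{\|S\|^2}.$$

Furthermore $\mathbb P\{i\in\mathbf B,\ |\mathbf B|=d\}\le\mu_i\pi(\kappa)$, and $\sum_i\mu_iS_i^2\le2\mathcal D$. Hence

$$\mathbb E|\det\Phi_U'|\le2d\binom{N-2}{d-1}^{-1}\frac{\pi(\kappa)\,\mathcal D}{\|S\|^2}.$$

The factor $\mathcal D$ cancels, and the density of $z/\|z\|$ is at most

$$2d\,\pi(\kappa)\cdot\frac{o_do_{N-d}}{o_{N-1}}\cdot\binom{N-2}{d-1}^{-1}\cdot\frac{\|z\|^N}{\|S\|^{N-d+1}\|\kappa X\|^{d-1}}.$$

Put $\Theta=N^N/(d^d(N-d)^{N-d})$. Since $d\asymp N-d\asymp n$, Stirling's formula shows that the second factor is $\asymp\sqrt\Theta$ and the third is $\asymp\sqrt n/\Theta$. We have $\|z\|^2=\|S\|^2+\|\kappa X\|^2$, so the last factor is $\lesssim\sqrt\Theta$ wherever $\kappa$ is matched. $\square$

Fix a regular $x$. We next put the tangent equation in the form (3.6). The tangent belongs to the affine space

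$$\mathcal L=\{(\dot x,\dot s):s\dot x+x\dot s=f,\ \dot x\perp W_1,\ \dot s\perp p\},$$

which does not depend on $U$. On $\mathcal L$ put $X=\Pi_V\dot x$ and $S=\Pi_V\dot s$, so that $\dot x^T\dot s=X^TS$.

Let $D=\operatorname{diag}(x/s)$. Then $\dot x=f/s-D\dot s$, and the condition $\dot x\perp W_1$ determines the $W_1$-component of $\dot s$ from $S$. Eliminating this component identifies $\mathcal L$ with $\{X+KS=F\}$. Here $F\in V$ depends only on $x$, and $K$ is the Schur complement given by

$$K^{-1}=\big((D|_{p^\perp})^{-1}\big)\big|_V. \tag{3.7}$$

The actual tangent is the solution of (3.6).

For $\kappa>0$ define

$$\sigma=\frac{\kappa x}{s+\kappa x},\qquad\omega=\sigma(e-\sigma),\qquad h=\frac{\sqrt\kappa\,f}{\sqrt v},\qquad\phi=\sqrt\omega\,h=\frac{\kappa f}{s+\kappa x}.$$

Each $z=S-\kappa X\in V$ determines one point of $\mathcal L$. At that point write

$$Z=\dot s-\kappa\dot x=z+Q-P,\qquad Q\in W_1,\quad P\in\mathbb Rp.$$

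The pair $(Q,P)$ depends linearly on $(f,z)$, and

$$\kappa\dot x=\phi-\sigma Z,\qquad\dot s=\phi+(e-\sigma)Z. \tag{3.8}$$

Add the equations $\kappa\dot x^TQ=0$ and $\dot s^TP=0$, and use $P^TQ=0$. This gives

$$E(Q,P):=\|\sqrt\sigma\,Q\|^2+\|\sqrt{e-\sigma}\,P\|^2=\phi^T(Q+P)-z^T\big(\sigma Q-(e-\sigma)P\big). \tag{3.9}$$

By (3.8), the condition $\dot x^T\dot s=0$ reads

$$\|\sqrt\omega\,Z\|^2=\|\phi\|^2+\big((e-2\sigma)\phi\big)^TZ. \tag{3.10}$$

Finally, put

$$\|Z\|_*=\max_i\frac{|Z_i|}{s_i+\kappa x_i}=\max_i\frac{\sqrt{\omega_i}\,|Z_i|}{\sqrt{\kappa v_i}}\lesssim\frac{\|\sqrt\omega\,Z\|_\infty}{\sqrt{\kappa t}}. \tag{3.11}$$

For the actual tangent, (3.8) and $|f|\le v$ give $\chi\le1+\|Z\|_*$.

Call $\kappa$ *admissible* if $|e^T\sigma-m|\le n_1/2$. The admissible values form a nonempty interval. For an index set $I$, let $\phi^I$ be $\phi$ with its entries in $I$ replaced by zero, and put

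$$k_I=\sum_{i\notin I}\omega_i,\qquad H_I=\sqrt{\kappa t\min\{k_I,\alpha^2\}},\qquad k=k_\emptyset,\qquad H=H_\emptyset.$$

**Lemma 3.9.** *Let $x$ be regular, $\kappa$ admissible and $|I|\le n_1/16$. Then*

$$t\lesssim\kappa\lesssim1/t,\qquad k_I\gtrsim(1+\kappa)tn. \tag{3.12}$$

*For all $Q\in W_1$ and $P\in\mathbb Rp$, with $E=E(Q,P)$,*

$$\|\phi^I\|\lesssim H_I,\qquad|\phi^I|^T(|Q|+|P|)\lesssim H_I\sqrt E,\qquad\|Q-P\|_*\lesssim\sqrt E/H. \tag{3.13}$$

*Proof.* At least $n_1/4$ indices have $1-\sigma_i\ge1/(4\rho)$. By (3.2), at least $n_1/8$ of them also have $s_i\lesssim1$. For these indices,

$$1\gtrsim\frac{\sigma_i}{1-\sigma_i}=\frac{\kappa v_i}{s_i^2}\gtrsim\kappa t,\qquad\text{and so}\quad\omega_i\gtrsim\kappa t.$$

In the same way, at least $n_1/4$ indices have $\sigma_i\ge1/(4\rho)$, and at least $n_1/8$ indices have $1\gtrsim\omega_i\gtrsim t/\kappa$. This proves (3.12).

Write $P=a_1p$ and $Q=a_2q+a_3s$, with $a_3=0$ in model (L). Apply properties 2 and 3 of Lemma 3.5 on the two sets of $n_1/4$ indices just found. This gives

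$$(|a_1|+|a_2|)\,\alpha\lesssim\sqrt E. \tag{3.14}$$

By property 1 and the triangle inequality, also $|a_3|\,\|\sqrt\sigma\,s\|\lesssim\sqrt E$. In model (F) we have $e^Tv\asymp n$ and $\|x\|^2\lesssim n$. So Cauchy–Schwarz yields

$$\|\sqrt\sigma\,s\|^2=\kappa\sum_i\frac{v_i^2}{v_i+\kappa x_i^2}\ge\frac{\kappa(e^Tv)^2}{e^Tv+\kappa\|x\|^2}\gtrsim\frac{\kappa n}{1+\kappa}.$$

In both models, therefore,

$$a_3^2\lesssim\frac{(1+\kappa)E}{\kappa n}. \tag{3.15}$$

By Lemma 3.1, $\|h\|\le2\sqrt{\kappa t}\,\alpha$. Since $\omega\le\sigma$ and $\omega\le e-\sigma$, the first two bounds in (3.13) hold with $\sqrt{\kappa t}\,\alpha$ in place of $H_I$.

They also hold with $\sqrt{\kappa tk_I}$ in place of $H_I$. Indeed, Lemma 3.1 and (3.12) give

$$\|\phi^I\|^2\lesssim\kappa(t^2n+tk_I)\lesssim\kappa tk_I.$$

By (3.14), the terms $a_1p$ and $a_2q$ contribute $\lesssim\|\phi^I\|\sqrt E$. By (3.15) and (3.12), the remaining term contributes at most

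$$|a_3|\,|\phi|^Ts\le|a_3|\,\kappa\|f\|_1\lesssim|a_3|\,\kappa tn\lesssim\sqrt{\kappa t\,(1+\kappa)tn\,E}\lesssim\sqrt{\kappa tk_IE}.$$

For the last bound, note that $\|s\|_*\le1$, $\|x\|_*\le1/\kappa$ and $\|e\|_*\lesssim1/\sqrt{\kappa t}$. By (3.12), it follows that $\|p\|_*+\|q\|_*\lesssim1/\sqrt{\kappa t}$. Hence

$$\|Q-P\|_*\lesssim\frac{\sqrt E}{\alpha\sqrt{\kappa t}}+\frac{\sqrt E}{\sqrt{\kappa tn}}\lesssim\frac{\sqrt E}{H}.\qquad\square$$

**Lemma 3.10.** *Let $x$ be regular, $\kappa$ admissible and $1\le L\le\sqrt{n/300}/\rho$. If $z=0$, then $\|Z\|_*\lesssim1$. Moreover, there is a set $\mathcal S_\kappa$ of directions in $V$ with*

$$\operatorname{unif}(\mathcal S_\kappa)\lesssim n\exp(-L^2/2)$$

*such that $\|Z\|_*\lesssim L$ whenever $z\ne0$, (3.10) holds and $z/\|z\|\notin\mathcal S_\kappa$.*

*Proof.* Let $Z^\circ=Q^\circ-P^\circ$ correspond to $z=0$. By (3.9) and (3.13), $E(Q^\circ,P^\circ)\lesssim H^2$. Since $\omega(Q-P)^2\le\sigma Q^2+(e-\sigma)P^2$, we obtain

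$$\|Z^\circ\|_*\lesssim1,\qquad\|\sqrt\omega\,Z^\circ\|\lesssim H,\qquad|\phi|^T|Z^\circ|\lesssim H^2. \tag{3.16}$$

Put $J=\lceil16L^2\rceil\le n_1/16$. If $k\ge J$, let $I=\emptyset$ and $\omega_*=1$. If $k<J$, let $I$ index the $J$ largest entries of $\omega$, and let $\omega_*$ be the smallest of these entries. In both cases put $\tilde\omega_i=\min\{\omega_i,\omega_*\}$ and $\tilde k=e^T\tilde\omega$. Then $\tilde k\ge\max\{k_I,J\omega_*\}$.

Let $\tilde g$ be standard Gaussian in $\mathbb R^n$, and let $g=\Pi_V\tilde g$. Let $Z'=g+Q'-P'$ correspond to $z=g$ with $f$ replaced by $0$, and put $Y=\sqrt\omega\,Z'$. We claim that, except with probability $\lesssim n\exp(-L^2/2)$,

$$\|g\|_\infty\le L,\quad\big|\big((e-2\sigma)\phi^I\big)^Tg\big|\le L\|\phi^I\|,\quad\sqrt{E(Q',P')}\le3L,\quad\|Y\|\ge\tfrac12\sqrt{\tilde k}. \tag{3.17}$$

The first two are Gaussian tail bounds. For the third, note that $\|\sigma Q-(e-\sigma)P\|^2\le E(Q,P)$. So by (3.9), $\sqrt{E(Q',P')}$ is at most the norm of the projection of $g$ onto a fixed space of dimension at most $3$.

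For the fourth, note that $Z'\in\tilde g+V^\perp$. Thus $\|Y\|\ge\|T\tilde g\|$, where $T$ multiplies by $\sqrt{\tilde\omega}$ and then projects onto the orthogonal complement of $\sqrt{\tilde\omega}\,V^\perp$. The operator norm of $T$ is at most $\sqrt{\omega_*}$, and its squared Frobenius norm is at least $\tilde k-3\omega_*$. The Gaussian Poincaré and concentration inequalities give

$$\|T\tilde g\|\ge\sqrt{\tilde k-4\omega_*}-L\sqrt{\omega_*}\ge\tfrac12\sqrt{\tilde k},$$

except with probability $\exp(-L^2/2)$. This proves the claim.

Let $\mathcal S_\kappa$ consist of the directions whose ray contains no $g$ satisfying (3.17). The direction of $g$ is uniform, so $\mathcal S_\kappa$ has the stated measure. Any $z\ne0$ with another direction has the form $z=rg$, where $r>0$ and $g$ satisfies (3.17). Then $Z=Z^\circ+rZ'$.

Insert this in (3.10), and split the inner product with $Z'$ into the indices inside and outside $I$. By (3.13), (3.16) and (3.17),

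$$r^2\|Y\|^2\lesssim H^2+r\big(\|h_I\|\,\|Y\|+LH_I\big), \tag{3.18}$$

where $h_I$ is the restriction of $h$ to $I$.

Suppose first that $k\ge J$. Then $I=\emptyset$ and $L\lesssim\sqrt k\lesssim\|Y\|$. So (3.18) gives $r\|Y\|\lesssim H$, and hence $r\lesssim H/\sqrt k\le\sqrt{\kappa t}$. By (3.11) and (3.13),

$$\|rZ'\|_*\lesssim\frac{rL}{\sqrt{\kappa t}}+\frac{rL}{H}\lesssim L.$$

Suppose now that $k<J$. Then $H\lesssim L\sqrt{\kappa t}$ and $H_I\lesssim\sqrt{\kappa t}\,\|Y\|$. By (3.12) we have $tn\lesssim J$, so Lemma 3.1 gives $\|h_I\|^2\lesssim\kappa t(tn+J)\lesssim\kappa tL^2$. Hence (3.18) yields $r\|Y\|\lesssim L\sqrt{\kappa t}$, and (3.11) again gives $\|rZ'\|_*\lesssim L$.

In both cases, (3.16) completes the proof. $\square$

**Lemma 3.11.** *In models (F) and (L), for every $u\in\mathbb R$ and $L\ge1$,*

$$\mathbb P\{\chi(u)>CL\}\le Cn^3\big(1+\log(1/t)\big)\exp(-L^2/4).$$

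*Proof.* We always have $\chi\le2R\lesssim\sqrt n$, and $\chi=0$ if $w=w^0$. After enlarging $C$, we may therefore assume that $w\ne w^0$, that $n$ is large, and that $L\le\sqrt{n/300}/\rho$.

Fix a regular $x$, and first let $U$ be uniform in $V$. If $F=0$, then $z=0$ for every $\kappa$, and Lemma 3.10 gives $\chi\lesssim1$. If $F\ne0$, then almost surely exactly one point of the grid $\{\exp(j/N):j\in\mathbb Z\}$ is matched.

By (3.12), the grid has $\lesssim n(1+\log(1/t))$ admissible points. By Lemmas 3.8 and 3.10, the probability that a given one is matched and $\chi>CL$ is $\lesssim n^{5/2}\exp(-L^2/2)$.

Now let $\kappa$ be inadmissible. Cauchy interlacing, applied twice in (3.7), gives $0\le e^T\sigma-\sum_i\mu_i\le3$. Thus $|\sum_i\mu_i-l|\ge n_1/4$ for $l\in\{d-1,d\}$. By Hoeffding's inequality,

$$\mathbb P\{|\mathbf B|=l\}\le\exp(-n/(8\rho^2)).$$

This probability is a constant multiple of $\kappa^l/\det(\mathrm{Id}+\kappa K)$, so the derivative of its logarithm with respect to $\log\kappa$ is $l-\sum_i\mu_i$. It therefore decreases by a factor of at least $\exp(1/(4\rho))$ at each further grid step away from the admissible interval. Summing Lemma 3.8 over these points, the probability that an inadmissible grid point is matched is

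$$\lesssim n^{3/2}\exp(-n/(8\rho^2))\le n^{3/2}\exp(-L^2/2).$$

Altogether,

$$\operatorname{unif}\{U:\chi>CL\}\lesssim n^{7/2}\big(1+\log(1/t)\big)\exp(-L^2/2).$$

Apply Lemma 3.7, and add the probability from Lemma 3.5 that $x$ is not regular. $\square$

**Theorem 3.12.** *Assume (1.4), and let the instance follow model (F) or (L). Let $0<\varepsilon\le1/2$ and $\Lambda=\log(n/\varepsilon)$. For every $\lambda\ge0$, with probability at least $1-\exp(-\lambda^2)$, Algorithm 1 finds $(x,y,s)\in\mathcal F^0$ with $\|xs-w\|\le\varepsilon$ in*

$$N_\varepsilon\le C(\rho)\big(\sqrt{\log(n\Lambda)}+\lambda\big)\Lambda$$

*iterations. Moreover, $\mathbb EN_\varepsilon\le C(\rho)\sqrt{\log(n\Lambda)}\,\Lambda$, which is $O(\sqrt{\log n}\,\log(n/\varepsilon))$ when $\varepsilon\ge\exp(-n)$. Each iteration uses one factorization and $O(\log^2n)$ back-solves.*

*Proof.* We have $R\lesssim\sqrt n$, which gives the cost of an iteration, and $\beta_1\lesssim n$. So the interval $[u_0,u_1+1]$, which is deterministic, has length $\lesssim\Lambda$. On it, $1+\log(1/t)\lesssim\Lambda$. Let $\bar\chi$ be the average of $\chi$ over this interval. Theorem 3.4 gives

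$$N_\varepsilon\lesssim(1+\bar\chi)\Lambda. \tag{3.19}$$

Integrating the tail bound of Lemma 3.11 gives $\mathbb E\exp(\chi(u)^2/C)\lesssim n^3\Lambda$ throughout the interval, for a suitable $C$. By Jensen's inequality and Fubini's theorem,

$$\mathbb E\exp(\bar\chi^2/C)\lesssim n^3\Lambda. \tag{3.20}$$

No independence between different values of $u$ is needed here. Markov's inequality gives $\bar\chi^2\lesssim\log(n\Lambda)+\lambda^2$ with probability at least $1-\exp(-\lambda^2)$. Jensen's inequality gives $\mathbb E\bar\chi\lesssim\sqrt{\log(n\Lambda)}$. Both assertions follow from (3.19). $\square$

## 4. Examples

This section records three consequences of the analysis. We report no numerical experiments, and we have not optimized the constants.

**Example 4.1 (independent entries with positive mean).** Let $m$ and $x^0$ satisfy (1.4). Let $A$ have independent Gaussian entries of mean $1$ and variance $1$, and put $b=Ax^0$ and $c=0$. This is a Gaussian analogue of Problem 3 in [8], with proportional dimensions.

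Let $s^0$ be the average of the rows. An orthogonal transformation of the rows turns $A$ into the row $\sqrt m\,(s^0)^T$ followed by $m-1$ standard Gaussian rows independent of it. Except with probability $2n\exp(-m/8)$, we have $s^0\in[\frac12,\frac32]^n$. Conditionally on such an $s^0$, the row space follows model (F).

Fix any nonzero $w\ge0$, and scale the dual start so that its inner product with $x^0$ is $e^Tw$. The algorithm is invariant under a common scaling of $(y,s,w,\varepsilon)$. So it reaches $\|xs-w\|\le\varepsilon\,e^Tw$ within the bound of Theorem 3.12, with probability at least $1-\exp(-\lambda^2)-2n\exp(-m/8)$.

If a fixed fraction of the weights vanish, then (1.3) is infinite, and both $\beta/\gamma_0$ and $\sqrt m$ are at least of order $\sqrt n$.

**Example 4.2 (random linear programs).** In model (L) take $x^0=s^0=e$ and $w=0$. This gives the program

$$\min\{e^Tx:Ax=Ae,\ x\ge0\}$$

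with Gaussian $A$, one of Todd's models [19]. If $m/n$ stays away from $0$ and $1$, then for every fixed $a>0$ the duality gap falls below $n^{-a}$ after $O(\log^{3/2}n)$ expected iterations. Counting every back-solve separately, the expected number of linear systems is $O(\log^{7/2}n)$.

**Example 4.3 (other distributions).** Keep the deterministic data of model (F) or (L), and keep $b=Ax^0$. Let the row space have any law $\mathbb Q$ whose relative entropy with respect to its law in that model is $\mathcal H<\infty$.

The speed depends on $A$ only through the row space. Apply the entropy inequality $\mathbb E_{\mathbb Q}Y\le\mathcal H+\log\mathbb E\exp Y$ to $Y=\bar\chi^2/C$. By (3.19) and (3.20),

$$\mathbb E_{\mathbb Q}N_\varepsilon\lesssim\sqrt{\log(n\Lambda)+\mathcal H}\ \Lambda.$$

For $\varepsilon\ge\exp(-n)$, the leading factor is therefore $o(\sqrt n)$ whenever $\mathcal H=o(n)$.

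## 5. Conclusion

The number of corrected full-Newton steps is controlled by the length of the weighted central path, measured by the largest relative change of a coordinate. On every instance, this gives a bound at least as good in order as (1.3), without the assumptions $w>0$ and $x^0s^0\ge w$. In the Gaussian models (F) and (L), under (1.4), the leading factor drops to $\sqrt{\log(n\Lambda)}$, uniformly in the weights.

Two cases remain open. Our proof does not cover $m/n\to0$ or $m/n\to1$. It also relies on rotational invariance, so it does not cover sparse random matrices or those of linear Fisher markets.
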